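# SHARP ASYMPTOTICS FOR HÖLDER RETRACTIONS ONTO FIXED POINT SETS OF UNIFORMLY ASYMPTOTICALLY REGULAR MAPPINGS WITH NEARLY NONEXPANSIVE ITERATES IN $\ell_p$ AND $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider uniformly asymptotically regular self-mappings of bounded closed convex sets whose iterates have Lipschitz constants $k_n$ with $\limsup k_n\le k$. For $k=1$, Wang and Wang [14] showed in uniformly smooth spaces that the fixed point set is a sunny nonexpansive retract. We prove that in $\ell_p$ and $L_p[0,1]$, $1<p<\infty$, the optimal Hölder exponent that can be guaranteed for a retraction is

$$1-\frac{q(k-1)}{\log\frac1{k-1}+O(1)}\qquad\text{as }k\downarrow1,$$

where $q=p$ for $\ell_p$ and $q=\max\{p,2\}$ for $L_p[0,1]$. The extremal fixed point sets are snowflake arcs. In $\ell_2$ the examples can satisfy any prescribed nonincreasing, nonsummable rate of asymptotic regularity.

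2020 Mathematics Subject Classification: Primary 47H09; Secondary 46B20, 54C15.

Keywords and phrases: fixed point set, Hölder retraction, uniformly asymptotically regular mapping, uniformly Lipschitzian mapping, snowflake.

## 1. Introduction

Throughout, $K$ is a nonempty bounded closed convex subset of a real Banach space $E$, and $F(T)$ is the fixed point set of $T:K\to K$. Given $k\ge1$, we call $T$ *asymptotically $k$-Lipschitzian* if there is a sequence $\{k_n\}\subset[1,\infty)$ with $\limsup_n k_n\le k$ such that

$$\|T^nx-T^ny\|\le k_n\|x-y\|,\qquad x,y\in K,\ n\ge1. \tag{1.1}$$

For $k=1$ these are the asymptotically nonexpansive mappings of Goebel and Kirk [5]. If one can take $k_n=k$ for all $n$, then $T$ is *uniformly $k$-Lipschitzian* [6]. We call $T$ *uniformly asymptotically regular* if

$$\sup_{x\in K}\|T^{n+1}x-T^nx\|\to0. \tag{1.2}$$

In their study of modified Mann iterations, Wang and Wang used a theorem of Lim and Xu [9] to obtain the following result. They state the regularity condition pointwise but apply it at moving points, so we read it as (1.2).

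**Theorem 1** [14, Theorem 3.3]. *If $E$ is uniformly smooth and $T:K\to K$ is uniformly asymptotically regular and asymptotically nonexpansive, then $F(T)$ is a sunny nonexpansive retract of $K$.*

Fixed points still exist when $k$ is slightly larger than $1$, and several authors have studied what remains of the retraction. Continuous retractions were found by Sędłak and Wiśnicki [13] and by Górnicki [8]. Hölder retractions were obtained by Pérez García and Fetter Nathansky [12] for periodic mappings, and by Wiśnicki [15] for asymptotically regular mappings under geometric conditions on the space. Put

$$\vartheta(k,\gamma)=\frac{\log(1/\gamma)}{\log(k/\gamma)},\qquad k>1,\quad 0<\gamma<1. \tag{1.3}$$

In Hilbert space, the proof of another theorem of Wiśnicki gives the following exponent.

**Theorem 2** [16]. *If $E$ is a Hilbert space and $T:K\to K$ is uniformly $k$-Lipschitzian with $1<k<\sqrt2$, then $F(T)$ is a Hölder retract of $K$ with exponent $\vartheta(k,\sqrt{k^2-1})$.*

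Recently Ma [11] obtained Hölder retractions in Hilbert space up to the sharp threshold for the existence of fixed points.

These results bound the exponent from below. Wiśnicki [16] asked whether, under the assumptions of [6], the retraction can be taken Hölder or even Lipschitz. Nonrectifiable curves are classical as fixed point sets of bi-Lipschitz involutions of the plane [1]. Under (1.2), however, no finite-dimensional example exists, because a pointwise cluster point of $\{T^n\}$ is then a $k$-Lipschitz retraction onto $F(T)$.

In this paper we determine the precise loss in Theorem 1 when $k$ passes $1$ in the classical uniformly smooth spaces. Let $\Theta_E(k)$ be the supremum of those $\alpha\in(0,1]$ such that $F(T)$ is an $\alpha$-Hölder retract of $K$ for every $K\subset E$ and every uniformly asymptotically regular, asymptotically $k$-Lipschitzian $T:K\to K$. For $1<p<\infty$ we prove that

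$$1-\Theta_E(k)=\frac{q(k-1)}{\log\frac1{k-1}+O(1)}\quad(k\downarrow1),\qquad q=\begin{cases}p,&E=\ell_p,\\ \max\{p,2\},&E=L_p[0,1].\end{cases} \tag{1.4}$$

The main step is the example in Theorem 3.3, which bounds the exponent from above. Its fixed point set is a snowflake arc of Assouad's type [2]. As in Baillon's fixed point free example (see [7]), the mapping is a retraction followed by a norm-preserving motion. The work lies in constructing a retraction with an almost optimal Lipschitz constant.

The matching positive result is Theorem 3.4. In $\ell_p$ it is the method of [15, 16] with the constants tracked. In $L_p$ it needs in addition a sharp estimate for convex combinations of approximate fixed points.

## 2. Preliminaries

We collect the notions and auxiliary facts used below.

A set $F\subset K$ is an *$\alpha$-Hölder retract* of $K$ if there are a mapping $P:K\to F$ and a constant $C$ such that $Px=x$ on $F$ and $\|Px-Py\|\le C\|x-y\|^\alpha$ on $K$.

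A norm or seminorm is *$q$-uniformly convex* if, for some $c\in(0,1]$ and all $x,y$,

$$\Big\|\frac{x+y}2\Big\|^q+c\Big\|\frac{x-y}2\Big\|^q\le\frac{\|x\|^q+\|y\|^q}2. \tag{2.1}$$

For $1<p<\infty$, the norm of $L_p$ has this property with $q=\max\{p,2\}$ (see [3]).

Fix a free ultrafilter $\mathcal U$ on the positive integers. If a bounded sequence $\{z_n\}\subset\ell_p$ converges weakly to $z$ along $\mathcal U$, then

$$\lim_{\mathcal U}\|z_n-y\|^p=\lim_{\mathcal U}\|z_n-z\|^p+\|z-y\|^p,\qquad y\in\ell_p. \tag{2.2}$$

This standard identity is immediate when $z-y$ has finite support, and follows in general by approximation.

**Lemma 2.1** (cf. [16, Lemma 1]). *Let $R:K\to K$ be $k$-Lipschitz, $k>1$, and let $d=\operatorname{diam}K$. Suppose that $0<\gamma<1$ and $\|R^{j+1}x-R^jx\|\le\gamma^jd$ for all $x\in K$ and $j\ge0$. Then $P=\lim_jR^j$ is Hölder with exponent $\vartheta(k,\gamma)$.*

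**Proof.** For $x\ne y$ choose $j\ge0$ with $(\gamma/k)^{j+1}<\|x-y\|/d\le(\gamma/k)^j$. Then

$$\|Px-Py\|\le k^j\|x-y\|+\frac{2\gamma^jd}{1-\gamma}\le\frac{3\gamma^jd}{1-\gamma},$$

and $\gamma^{j+1}\le(\|x-y\|/d)^{\vartheta(k,\gamma)}$. ∎

Part (a) of the next lemma is Maurey's sampling argument. Part (b) is a quantitative relative of Bruck's results on convex approximation [4].

**Lemma 2.2.** *Let $V$ be a seminormed space satisfying* (2.1), *and put $\lambda=(1-c2^{-q})^{1/q}$. Let $\mathcal B\subset V$ have diameter at most $d$, and let $z\in\operatorname{co}\mathcal B$.*

(a) *For each $j\ge0$, some arithmetic mean of $2^j$ points of $\mathcal B$, with repetitions allowed, lies within $\lambda^jd$ of $z$.*

(b) *Suppose that $\mathcal B\subset\mathcal A\subset V$, $0<\eta\le1$, and $\operatorname{dist}(\frac{a+b}2,\mathcal A)\le\eta\|a-b\|$ for all $a,b\in\mathcal A$. Then $\operatorname{dist}(z,\mathcal A)\le C\eta d$, where $C$ depends only on $c$ and $q$.*

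**Proof.** Let $Z_0$ be a random variable with finitely many values in $\mathcal B$ and mean $z$. Put $Z_{j+1}=(Z_j+Z_j')/2$, where $Z_j'$ is an independent copy of $Z_j$. Jensen's inequality gives $\mathbb E\|Z_j-Z_j'\|^q\ge\mathbb E\|Z_j-z\|^q$. Hence (2.1) yields

$$\mathbb E\|Z_{j+1}-z\|^q\le\lambda^q\,\mathbb E\|Z_j-z\|^q.$$

Thus $\mathbb E\|Z_j-z\|\le\lambda^jd$, which proves (a).

Let $f=\operatorname{dist}(\cdot,\mathcal A)$. Approximating $x$ and $y$ by points of $\mathcal A$, we get

$$f\Big(\frac{x+y}2\Big)\le\Big(\frac12+\eta\Big)(f(x)+f(y))+\eta\|x-y\|.$$

The numbers $e_j=\mathbb Ef(Z_j)$ therefore satisfy $e_0=0$ and $e_{j+1}\le(1+2\eta)e_j+2\eta\lambda^jd$. Take $j=\lceil1/\eta\rceil$. Then $(1+2\eta)^j\le e^4$ and $\lambda^j\le 1/(j(1-\lambda))\le\eta/(1-\lambda)$. Consequently

$$f(z)\le e_j+\lambda^jd\le\frac{(2e^4+1)\eta d}{1-\lambda}.\qquad∎$$

## 3. Main Results

Let $1<p<\infty$, and let $\ell_p^+$ be the positive cone of $\ell_p$. We begin with a slow motion of this cone that fixes only the origin. The idea of a slow drift through the coordinates is familiar from Lin's example [10].

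**Lemma 3.1.** *There are a nonexpansive mapping $S:\ell_p^+\to\ell_p^+$ and numbers $\varepsilon_n\to0$ such that $F(S)=\{0\}$ and*

$$\|Sy\|=\|y\|,\qquad\|S^{n+1}y-S^ny\|\le\varepsilon_n\|y\|\qquad(y\in\ell_p^+,\ n\ge1). \tag{3.1}$$

*If $p=2$, then $\{\varepsilon_n\}$ can be any prescribed nonincreasing null sequence with $\sum\varepsilon_n=\infty$.*

**Proof.** Put $y_0=0$ and $(Sy)_i=((y_{i-1}^p+y_i^p)/2)^{1/p}$ for $i\ge1$. This mapping preserves norms and is nonexpansive by the triangle inequality in $\ell_p^2$. It strictly decreases the first nonzero coordinate, so $F(S)=\{0\}$.

The sequence $\{(S^ny)_i^p\}$ is the convolution of $\{y_i^p\}$ with $B_n(i)=2^{-n}\binom ni$. Since $|a-b|^p\le|a^p-b^p|$ for $a,b\ge0$, (3.1) holds with

$$\varepsilon_n^p=\|B_{n+1}-B_n\|_1=\max_iB_n(i)\to0.$$

Now let $p=2$, let $\{\varepsilon_n\}$ be prescribed, and put $\varepsilon_0=\varepsilon_1$. The function $a\mapsto\sum_{n\ge0}(\varepsilon_n-a)_+$ is continuous on $(0,\varepsilon_0]$, vanishes at $\varepsilon_0$, and tends to infinity as $a\downarrow0$. Choose $\varepsilon_0=c_0>c_1>\cdots>0$ so that its value at $c_i$ is $i\pi/2$, and put

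$$\delta_{i,n}=(\varepsilon_n-c_i)_+-(\varepsilon_n-c_{i-1})_+\qquad(i\ge1,\ n\ge0).$$

For fixed $i$ this sequence is nonincreasing, eventually zero, and has sum $\pi/2$. Also $\sum_i\delta_{i,n}\le\varepsilon_n$.

Let $b_{i,n}=\sum_{m\ge n}\delta_{i,m}$. Define $f_i$ on $[0,\pi/2]$ by $f_i(b_{i,n})=b_{i,n+1}$ and linear interpolation. Its slopes lie in $[0,1]$, $f_i(0)=0$, and $f_i(\phi)<\phi$ for $\phi>0$. Since $f_i^n\le b_{i,n}$ and $\phi-f_i(\phi)$ is nondecreasing, its iterates satisfy $0\le f_i^n-f_i^{n+1}\le\delta_{i,n}$.

Write the first $i+1$ coordinates of $y\in\ell_2^+$ as $\rho(e\sin\phi,\cos\phi)$, where $e\in\mathbb R_+^i$ is a unit vector, $\rho\ge0$ and $0\le\phi\le\pi/2$. Let $A_i$ replace $\phi$ by $f_i(\phi)$ and leave everything else unchanged. It preserves norms. The inner product of two such initial blocks is

$$\rho\rho'\big[\cos(\phi-\phi')-\sin\phi\sin\phi'\,(1-\langle e,e'\rangle)\big],$$

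and $A_i$ does not decrease it. Thus $A_i$ is nonexpansive. Moreover, $\|A_i^{n+1}y-A_i^ny\|\le\delta_{i,n}\|y\|$.

For $l<i$, the mapping $A_l$ acts on the first $i$ coordinates, preserves their norm and is positively homogeneous. Hence it commutes with $A_i$. Since $\sum_i\delta_{i,0}<\infty$, the limit $S=\lim_NA_N\cdots A_1$ exists. It is nonexpansive, preserves norms, and satisfies $S^n=\lim_NA_N^n\cdots A_1^n$. Changing one factor at a time gives (3.1).

Finally, let $y_i$ be the first nonzero coordinate of $y$. Then $A_1,\dots,A_{i-1}$ fix $y$, the mapping $A_i$ strictly decreases $y_i$, and the later factors do not increase it. So $Sy\ne y$. ∎

We next construct the retraction. Fix $\frac12<\theta<1$ and $0<\nu\le\frac12$, and put

$$\delta=\frac{1-\theta}\theta,\qquad\kappa=2^{1-\theta},\qquad\sigma=(\kappa^p-1)^{1/p},$$

$$v_0=1,\qquad v_j=\sigma\kappa^{j-1},\qquad a_j=2^{-j}v_j=\frac\sigma\kappa\,2^{-j\theta}\qquad(j\ge1).$$

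Then

$$\sigma<\kappa<2,\qquad\sigma^p\le2^p\delta,\qquad\sum_{i=0}^jv_i^p=\kappa^{pj},\qquad a_j>2a_{j+2}. \tag{3.2}$$

Choose an odd integer $l$ with $l(p-1)\ge1$, and let $e(t)=(\cos^l\pi t,\sin^l\pi t)$. Define $\psi:\mathbb R\to\ell_p^2$ by $\psi(0)=0$ and $\psi'=e/\|e\|$. Since $\psi'(t+1)=-\psi'(t)$, this unit speed curve has period $2$, and $\|\psi\|\le1$.

Let $\chi(t)$ be the norm one functional with $\langle\psi'(t),\chi(t)\rangle=1$. Its coordinates are $|e_i|^{p-1}\operatorname{sgn}(e_i)/\|e\|^{p-1}$. By the choice of $l$, the function $\chi$ is Lipschitz, with a constant $L$ depending only on $p$.

Identify $\ell_p$ with the $\ell_p$-sum of $\mathbb R$, countably many copies of $\ell_p^2$, and $\ell_p$. Write its points as $(x,y)$, where $x=(x_0,x_1,\dots)$, $x_0\in\mathbb R$, $x_j\in\ell_p^2$ for $j\ge1$, and $y\in\ell_p$. The set

$$K=\{(x,y):0\le x_0\le1,\ \|x_j\|\le a_j\ (j\ge1),\ y\in\ell_p^+,\ \|y\|\le1/\nu\}$$

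is bounded, closed and convex. Let $\omega(u)=\min\{1,(2-u)_+\}$. For $t\in[0,1]$ and $\rho\ge0$ define

$$G(t,\rho)=\Big(t,\ \big(a_j\,\omega(\rho/a_j)\,\psi(2^jt)\big)_{j\ge1}\Big),$$

$$M=\{(G(t,\nu\|y\|),y):0\le t\le1,\ y\in\ell_p^+,\ \|y\|\le1/\nu\}\subset K.$$

Thus $G(\cdot,\rho)$ is the curve $G(\cdot,0)$ with its oscillations of amplitude less than about $\rho$ removed.

To retract $K$ onto $M$, we estimate the parameter $t$ from successive coordinates of $x$. For $(x,y)\in K$ put $s_0=x_0$ and, for $j\ge1$,

$$d_j=x_j-a_j\psi(2^js_{j-1}),\qquad s_j=s_{j-1}+\kappa^{-pj}v_j^{p-1}\langle d_j,\chi(2^js_{j-1})\rangle. \tag{3.3}$$

Each $s_j$ and each $d_j$ is Lipschitz on $K$, and

$$\|d_j\|\le2a_j,\qquad|s_j-s_{j-1}|\le2a_j\sigma^{p-1}\kappa^{-j}. \tag{3.4}$$

We stop this process at a scale determined by $\|y\|$ and the largest defect $\|d_j\|$, and transfer part of that defect to $y$. Precisely, put

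$$r=\|y\|,\qquad w=\max\{2\nu r,\|d_1\|,\|d_2\|,\dots\},\qquad g=\tfrac14(w-2\nu r),$$

$$\hat y=\big((y_1^p+g^p)^{1/p},y_2,y_3,\dots\big),\qquad h=\|\hat y\|=(r^p+g^p)^{1/p},$$

$$s=s_0+\sum_{j\ge1}\omega(w/a_j)(s_j-s_{j-1}).$$

Let $\bar s$ be the point of $[0,1]$ nearest to $s$, and define

$$Q(x,y)=(G(\bar s,\nu h),\hat y). \tag{3.5}$$

**Lemma 3.2.** *The mapping $Q$ is a retraction of $K$ onto $M$. There is a constant $C_p\ge2$, depending only on $p$, such that*

$$\operatorname{Lip}(Q)^p\le\max\{B,\ 1+C_pB\nu^p\},\qquad\text{where }B=(C_p/\nu)^{p\delta}.$$

**Proof.** We first check that $Q$ is a retraction. Since $\|d_j\|\le2a_1<2$, we have $g\le(1-\nu r)/2\le1/\nu-r$. Hence $h\le r+g\le1/\nu$, and $Q(K)\subset M$.

Suppose that $x=G(t,\rho)$ with $\rho=\nu r$. For the indices with $a_j\ge\rho$, induction gives $d_j=0$ and $s_j=t$. For the other indices, $\|d_j\|\le2a_j<2\rho$. Thus $w=2\rho$ and $g=0$, and $\omega(w/a_j)=0$ for all the other indices. It follows that $s=t$ and $Q(x,y)=(x,y)$.

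By (3.4) and $\sum a_j<\infty$, the mapping $Q$ is continuous. If $w=0$, then $(x,y)=(G(x_0,0),0)\in M$. Also

$$w=4g+2\nu r\le6h. \tag{3.6}$$

Near a point where $w>0$, therefore, only finitely many indices contribute to $w$, $s$ and $G(\bar s,\nu h)$. So $Q$ is locally Lipschitz there.

We estimate its derivative along a line segment in $K$ with velocity $(\xi,\zeta)$. Put $X=\|\xi\|$ and $Y=\|\zeta\|$, and denote derivatives along the segment by dots. We work at a point where $w>0$ and all of the countably many locally Lipschitz functions that occur are differentiable. This includes almost every point of the segment with $w>0$. The letter $C$ denotes constants depending only on $p$.

*Step 1. The successive estimates $s_j$.* Let $n$ be the largest $j\ge1$ with $w\le2a_j$, or $n=0$ if there is none. We have $\kappa^{-pj}v_j^p=1-\kappa^{-p}$ and $\|d_j\|\le w$, and the derivative of $\chi(2^js_{j-1})$ has norm at most $L2^j|\dot s_{j-1}|$. Differentiating (3.3) thus gives

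$$\kappa^{pj}|\dot s_j|\le\Big(1+L\sigma^p\frac w{a_j}\Big)\kappa^{p(j-1)}|\dot s_{j-1}|+v_j^{p-1}\|\xi_j\|.$$

Since $\sum_{j=1}^nw/a_j\le2/(1-2^{-1/2})<7$ and $\sigma<2$, it follows that

$$\kappa^{pj}|\dot s_j|\le(1+C\sigma^p)\sum_{i=0}^jv_i^{p-1}\|\xi_i\|,\qquad0\le j\le n. \tag{3.7}$$

In particular, Hölder's inequality and (3.2) give $\kappa^j|\dot s_j|\le CX$ for $j\le n$.

*Step 2. The defect.* If $w=2\nu r$ at our point, then $\dot w=2\nu\dot r$, and we put $Z=0$. Otherwise choose $m$ with $w=\|d_m\|$ and put $Z=\|\xi_m\|$. In that case $1\le m\le n$ by (3.4), and

$$|\dot w|\le\|\dot d_m\|\le\|\xi_m\|+v_m|\dot s_{m-1}|\le Z+C\sigma X.$$

In both cases $|\dot w|\le Z+C(\sigma X+\nu Y)$ and $|\dot g|\le\frac14Z+C(\sigma X+\nu Y)$. The mapping $(y,g)\mapsto\hat y$ is nonexpansive for the $\ell_p$-sum norm. Using $(a+b)^p\le2^{p-1}(a^p+b^p)$, we obtain

$$|\dot h|^p\le\|\dot{\hat y}\|^p\le Y^p+\tfrac14Z^p+C(\sigma^pX^p+\nu^pY^p). \tag{3.8}$$

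*Step 3. The parameter $s$.* Put $\omega_0=1$ and $\omega_j=\omega(w/a_j)$ for $j\ge1$. This sequence is nonincreasing. Near our point it equals $0$ for $j>n$ and, by (3.2), equals $1$ for $j\le n-2$. Hence in

$$\dot s=\sum_{j=0}^n(\omega_j-\omega_{j+1})\dot s_j+\sum_{j=1}^n\dot\omega_j(s_j-s_{j-1}),$$

the first sum is a convex combination of terms with $j\ge n-2$. The second involves only $j\ge n-1$, and $|\dot\omega_j|\le|\dot w|/a_j$. By (3.4) and (3.7),

$$\kappa^n|\dot s|\le(1+C\sigma^p)A+C\sigma^{p-1}|\dot w|,\qquad A=\sum_{i=0}^n\Big(\frac{v_i}{\kappa^n}\Big)^{p-1}\|\xi_i\|.$$

Here we used $\kappa^{2p}\le1+C\sigma^p$.

Hölder's inequality gives $A\le X$. If $m$ was chosen in Step 2, we can separate the term $i=m$ and use $v_m/\kappa^n\le\sigma$. So in both cases

$$A\le(X^p-Z^p)^{1/p}+\sigma^{p-1}Z.$$

Consequently

$$\kappa^n|\dot s|\le(X^p-Z^p)^{1/p}+C\sigma^{p-1}\big(4^{-1/p}Z+\sigma X+\nu Y\big).$$

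Apply Hölder's inequality to these four terms. Since $(\sigma^{p-1})^{p/(p-1)}=\sigma^p$, we get

$$(\kappa^n|\dot s|)^p\le(1+C\sigma^p)\big(X^p-\tfrac34Z^p+\sigma^pX^p+\nu^pY^p\big). \tag{3.9}$$

The negative term here will pay for the term $\frac14Z^p$ in (3.8).

*Step 4. The image point.* Let $N$ be the largest $j\ge1$ with $\nu h\le2a_j$, or $N=0$ if there is none. Write $\hat x=G(\bar s,\nu h)$. The derivative of its $j$th block vanishes for $j>N$. Its norm is at most $v_j|\dot s|$ for $j\le N-2$, and at most $v_j|\dot s|+\nu|\dot h|$ for $j\in\{N-1,N\}$, $j\ge1$. The derivative of the zeroth coordinate is always bounded by $|\dot s|$. By (3.2),

$$\|\dot{\hat x}\|^p\le(1+C\sigma^p)(\kappa^N|\dot s|)^p+2^{p+1}\nu^p|\dot h|^p. \tag{3.10}$$

If $N>n$, then (3.6) gives $2a_{n+1}<w\le6h\le12a_N/\nu$, so $2^{\theta(N-n)}\le12/\nu$. Hence in all cases

$$\kappa^{N-n}\le(12/\nu)^\delta. \tag{3.11}$$

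*Step 5. The Lipschitz constant.* Combine (3.8)–(3.11). With $B_0=(1+C\sigma^p)(12/\nu)^{p\delta}\ge1$, we obtain

$$\begin{aligned}\|\dot Q\|^p\le{}&B_0\big(X^p-\tfrac34Z^p+\sigma^pX^p+\nu^pY^p\big)\\&+(1+2^{p+1}\nu^p)\big(Y^p+\tfrac14Z^p+C\sigma^pX^p+C\nu^pY^p\big).\end{aligned}$$

As $\nu\le\frac12$, we have $1+2^{p+1}\nu^p\le3$, so the coefficient of $Z^p$ is nonpositive. Therefore

$$\|\dot Q\|^p\le B_0(1+C\sigma^p)X^p+(1+CB_0\nu^p)Y^p.$$

By (3.2), $B_0(1+C\sigma^p)\le e^{C\delta}(12/\nu)^{p\delta}$. Thus, for $C_p$ large enough, $\|\dot Q\|\le\Lambda\|(\xi,\zeta)\|$, where $\Lambda^p=\max\{B,1+C_pB\nu^p\}$.

Integration and continuity give $\|Qz-Qz'\|\le\Lambda\|z-z'\|$ whenever $w>0$ on the open segment between $z$ and $z'$. For any other segment, let $z_1,z_2$ be its first and last points with $w=0$. These points are fixed by $Q$, so

$$\|Qz-Qz'\|\le\Lambda\|z-z_1\|+\|z_1-z_2\|+\Lambda\|z_2-z'\|\le\Lambda\|z-z'\|.\qquad∎$$

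**Theorem 3.3.** *For $1<p<\infty$ there is $c_p\in(0,1)$ with the following property. Let $1<k\le2$ and*

$$\theta=\vartheta\big(k,\ c_p(k-1)^{1/p}\big).$$

*Then there are a bounded closed convex set $K\subset\ell_p$ and a uniformly asymptotically regular, uniformly $k$-Lipschitzian mapping $T:K\to K$ such that $F(T)$ is bi-Lipschitz equivalent to $[0,1]$ with the metric $|t-t'|^\theta$. For $\alpha>\theta$, every $\alpha$-Hölder mapping of $K$ into $F(T)$ is constant, so $F(T)$ is not an $\alpha$-Hölder retract of $K$.*

*If $p=2$ and $\{\varepsilon_n\}$ is any nonincreasing null sequence with $\sum\varepsilon_n=\infty$, then $T$ can also be chosen so that*

$$\sup_{z\in K}\|T^{n+1}z-T^nz\|\le\varepsilon_n,\qquad n\ge1.$$

**Proof.** Put

$$\nu=\frac12\Big(\frac{k-1}{C_p}\Big)^{1/p},\qquad\gamma=\frac\nu{C_p}.$$

Then $\gamma=c_p(k-1)^{1/p}\le\frac14$, with $c_p=\frac12C_p^{-1-1/p}$. Thus $\theta=\vartheta(k,\gamma)\in[\frac23,1)$ and $\delta=\log k/\log(1/\gamma)$. Use these parameters in Lemma 3.2. We have $B=k^p$ and $C_pB\nu^p\le k-1\le k^p-1$. Hence $Q$ is $k$-Lipschitz.

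Take $S$ from Lemma 3.1, put $\widetilde S(x,y)=(x,Sy)$, and define $T=\widetilde SQ$. Since $S$ preserves norms, $\widetilde S(M)\subset M$. Therefore

$$T^n=\widetilde S^nQ,\qquad n\ge1.$$

So $T$ is uniformly $k$-Lipschitzian, and it is uniformly asymptotically regular by (3.1). For the last assertion of the theorem, apply Lemma 3.1 with $\nu\varepsilon_n$ in place of $\varepsilon_n$.

The fixed points of $T$ are the points of $M$ with $Sy=y$, that is, with $y=0$. Thus $F(T)=\Gamma([0,1])\times\{0\}$, where $\Gamma(t)=G(t,0)$. Let $u=|t-t'|>0$. In the rest of this proof, constants may also depend on $k$. We have

$$\|\Gamma(t)-\Gamma(t')\|\le u+\sum_{j\ge1}a_j\min\{2,2^ju\}\le Cu^\theta.$$

Since $\psi$ has unit speed and a uniformly continuous derivative, there is $\tau\in(0,1]$ such that $\|\psi(a)-\psi(b)\|\ge|a-b|/2$ for $|a-b|\le\tau$. If $u\le\tau/2$, choose $j\ge1$ with $\tau/2<2^ju\le\tau$. The $j$th block gives

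$$\|\Gamma(t)-\Gamma(t')\|\ge a_j\tau/4\ge C^{-1}u^\theta.$$

If $u>\tau/2$, the zeroth coordinate gives such a bound. This proves the bi-Lipschitz equivalence.

Finally, if $P:K\to F(T)$ is $\alpha$-Hölder, then its zeroth coordinate is Hölder with exponent $\alpha/\theta$. For $\alpha>\theta$ this coordinate is constant on the convex set $K$, and hence so is $P$. ∎

We now show that, for $k$ near $1$, only the constant $c_p$ in this exponent can be improved.

**Theorem 3.4.** *Let $E$ be a $q$-uniformly convex Banach space, or let $E=\ell_q$ with $1<q<\infty$. There are $C_E>0$ and $k_E>1$ such that the following holds for $1<k<k_E$. If $K\subset E$ is nonempty, bounded, closed and convex, and $T:K\to K$ is uniformly asymptotically regular and asymptotically $k$-Lipschitzian, then $F(T)$ is a Hölder retract of $K$ with exponent*

$$\vartheta\big(k,\ C_E(k-1)^{1/q}\big).$$

**Proof.** We may assume $k\le2$. Since $K$ is weakly compact, we can define

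$$Rx=\text{weak-}\lim_{\mathcal U}T^nx,\qquad\Delta(x)=\lim_{\mathcal U}\|T^nx-x\|.$$

Then $R:K\to K$ is $k$-Lipschitz, fixes $F(T)$ pointwise, and satisfies $\|Rx-x\|\le\Delta(x)$. The function $\Delta$ is Lipschitz. If $\Delta(x)=0$, then $Tx=\lim_{\mathcal U}T^{n+1}x=x$ by (1.2). We claim that

$$\Delta(Rx)\le C_E(k-1)^{1/q}\Delta(x). \tag{3.12}$$

Suppose first that $E=\ell_q$. Put $z=Rx$ and $H=\lim_{\mathcal U}\|T^nx-z\|$. By (2.2), $H\le\Delta(x)$. For each fixed $m$, (2.2) and (1.2) give

$$H^q+\|z-T^mz\|^q=\lim_{\mathcal U}\|T^nx-T^mz\|^q=\lim_{\mathcal U}\|T^{n+m}x-T^mz\|^q\le k_m^qH^q.$$

Hence $\Delta(z)\le(k^q-1)^{1/q}\Delta(x)$, which implies (3.12).

Suppose next that $E$ satisfies (2.1). On bounded sequences in $E$ use the seminorm $|a|=\lim_{\mathcal U}\|a_n\|$, which also satisfies (2.1). Identify points of $E$ with constant sequences. Let $\mathcal A$ be the set of sequences $a$ in $K$ with $\|Ta_n-a_n\|\to0$. As $T$ is Lipschitz, such sequences satisfy $\|T^ma_n-a_n\|\to0$ for each fixed $m$.

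Given $a,b\in\mathcal A$, choose $m_n\to\infty$ so slowly that

$$\|T^{m_n}a_n-a_n\|+\|T^{m_n}b_n-b_n\|\to0.$$

The sequence $u_n=T^{m_n}((a_n+b_n)/2)$ belongs to $\mathcal A$ by (1.2). Both $|u-a|$ and $|b-u|$ are at most $k|a-b|/2$. Applying (2.1) to $u-a$ and $b-u$ gives

$$\Big|u-\frac{a+b}2\Big|\le\eta|a-b|,\qquad\eta=\frac12\Big(\frac{k^q-1}c\Big)^{1/q}.$$

We take $k_E$ so close to $1$ that $\eta\le1$.

Fix $\varepsilon>0$, and put $I=\{i:\|T^ix-x\|\le\Delta(x)+\varepsilon\}\in\mathcal U$. Let $\mathcal B$ consist of all sequences $\{T^{i_n}x\}$ with $i_n\in I$ and $i_n\ge n$. Then $\mathcal B\subset\mathcal A$, and its diameter is at most $d=2\Delta(x)+2\varepsilon$.

For every $n$, the point $z=Rx$ lies in the closed convex hull of $\{T^ix:i\in I,\ i\ge n\}$. By Lemma 2.2(a), some mean of $2^j$ points of this set lies within $\lambda^jd+1/n$ of $z$. The number of points does not depend on $n$, so $\operatorname{dist}(z,\operatorname{co}\mathcal B)\le\lambda^jd$ for every $j$. Lemma 2.2(b) now gives $\operatorname{dist}(z,\mathcal A)\le C\eta d$.

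For each $a\in\mathcal A$ and each $m$ we have $\|T^mz-z\|\le(k_m+1)|z-a|$. Therefore $\Delta(z)\le(k+1)C\eta d$. Letting $\varepsilon\to0$ proves (3.12).

Finally, take $k_E$ so that $\gamma=C_E(k-1)^{1/q}<1$ for $k<k_E$. By (3.12),

$$\|R^{j+1}x-R^jx\|\le\Delta(R^jx)\le\gamma^j\operatorname{diam}K.$$

Thus $P=\lim_jR^j$ exists and $\Delta(Px)=0$. So $P$ is a retraction onto $F(T)$, and Lemma 2.1 gives the exponent. ∎

**Theorem 3.5.** *Let $1<p<\infty$. Let $E=\ell_p$ and $q=p$, or let $E=L_p[0,1]$ and $q=\max\{p,2\}$. For all $k>1$ sufficiently close to $1$,*

$$\vartheta\big(k,C_E(k-1)^{1/q}\big)\le\Theta_E(k)\le\vartheta\big(k,c_q(k-1)^{1/q}\big).$$

*In particular,* (1.4) *holds, with the bound on the $O(1)$ term depending only on $p$.*

**Proof.** The first inequality is Theorem 3.4. The space $L_p[0,1]$ contains isometric copies of $\ell_p$ and of $\ell_2$, spanned respectively by disjointly supported functions and by independent Gaussian variables. Hence $E$ contains $\ell_q$ isometrically, and Theorem 3.3 gives the second inequality. For any fixed $a>0$,

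$$1-\vartheta\big(k,a(k-1)^{1/q}\big)=\frac{q\log k}{\log\frac1{k-1}+q\log(k/a)}=\frac{q(k-1)}{\log\frac1{k-1}+O(1)}.\qquad∎$$

**Remark 3.6.** The nonsummability condition in Theorem 3.3 is necessary. If $T$ is asymptotically $k$-Lipschitzian and $\sum_n\sup_z\|T^{n+1}z-T^nz\|<\infty$, then $T^n$ converges uniformly to a $k$-Lipschitz retraction onto $F(T)$.

The convergence theorem of [14] has the additional hypothesis $\|T^nx_{n-1}-T^{n-1}x_{n-1}\|=o(\beta_n)$, where the anchoring weights satisfy $\beta_n\to0$ and $\sum\beta_n=\infty$. For nonincreasing weights, take

$$\varepsilon_n=\frac{\beta_{n+1}}{\beta_1+\cdots+\beta_{n+1}},$$

which is nonsummable by the Abel–Dini theorem. Our example in $\ell_2$ then satisfies that hypothesis along every sequence in $K$.

**Remark 3.7.** By Theorems 2 and 3.3, formula (1.4) with $q=2$ also gives the optimal exponent for all uniformly $k$-Lipschitzian self-mappings of bounded closed convex subsets of $\ell_2$, without asymptotic regularity. The remark following Theorem 2 in the arXiv version of [16] records the exponent as $\vartheta(k,k^2-1)$, whereas the proof there bounds squared distances by a multiple of $(k^2-1)^n$ and so gives $\vartheta(k,\sqrt{k^2-1})$. Theorem 3.3 shows that the square root cannot be omitted for $k$ close to $1$.
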